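\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\numberwithin{equation}{section}

\begin{document}

\title{An Anti-Concentration Bound for Distributed Stochastic Approximation with Periodic Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the distributed stochastic approximation scheme of Tsitsiklis, Bertsekas and Athans does when its gossip matrix is irreducible but has period $p\ge2$, as on any bipartite graph without self-loops. The main result is a Liouville theorem: for arbitrary Lipschitz drifts and small stepsizes $a(n)$, the slow part of the iteration preserves volume up to a factor $\exp(O(\sum_n a(n)^p))$. Hence bounded iterates almost surely fail to reach consensus if $\sum_n a(n)^p<\infty$, and the exponent $p$ is sharp for every such matrix. With additive Gaussian noise, they fail for all stepsizes decreasing to zero. We also identify the limiting differential equation, which is Hamiltonian for gradient descent on an undirected bipartite graph.
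\end{abstract}

\section{Introduction}

In the scheme of Tsitsiklis, Bertsekas and Athans \cite{TBA}, each agent averages the iterates of its neighbors using a stochastic matrix $P$, and adds a small noisy correction computed at its own iterate. Decentralized stochastic gradient descent is the best known instance. The usual picture is that averaging quickly forces consensus, after which the common value follows an averaged ordinary differential equation (ODE) \cite{Mathkar}. Dolhare and Borkar \cite{DB} quantify this. Iterates that are near consensus in the domain of an attractor at a late time get trapped near that attractor, except with exponentially small probability. They require only that the graph be strongly connected, but their proof needs $1$ to be the only eigenvalue of $P$ on the unit circle, so $P$ must also be aperiodic. In the absence of self-loops this excludes all trees, grids, hypercubes, even cycles and directed rings, whatever the weights. What becomes of trapping on these networks? Averaging alone oscillates there, but one might expect a suitable drift to damp the oscillation.

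The closest results we know of concern the eigenvalue $-1$. For symmetric $P$ and convex problems, the stability threshold for a constant stepsize is proportional to $1+\lambda_{\min}(P)$ \cite{Tu,Yuan}, and so it vanishes in the periodic case. Larsson and Michelusi \cite{LM} give a divergent quadratic example with two agents, and note that self-weights repair it. These results do not say whether some other drift, such as a nonconvex one or one with a degenerate or chaotic attractor, can trap the iterates. Nor do they cover higher periods or describe the limiting dynamics.

Our objective is to show that under the usual stepsize conditions, no Lipschitz drift, even a time-varying one, produces bounded consensus. Periodic gossip carries $p$ values around the network, and each is corrected by a drift evaluated at the preceding one. The resulting ODE is divergence free and has no attractors. The key step, Lemma \ref{det} below, shows that the algorithm itself preserves the volume of these $p$ values up to order $a(n)^p$, despite their coupling to all the other modes of $P$. This yields an anti-concentration bound that is uniform in time. We then describe what happens in place of trapping. On a bipartite graph, for example, the iterates are almost surely unbounded for every smooth convex objective with a unique minimizer. For a nonconvex objective they can alternate forever between a local minimum and a local maximum.

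Several ideas are borrowed. For $p=2$ our ODE is the augmented system of the leapfrog method, whose conservative structure Sanz-Serna and Vadillo \cite{SS,SSV} used to study the instability of that method. Volume arguments against convergence also appear in learning in games \cite{CP}. Lemma \ref{det} combines the classical rotation symmetry of periodic matrices \cite{HJ} with a complexified contraction argument in the spirit of \cite{Ruelle}. Theorem \ref{noise} uses Nash's method \cite{Nash}, which is known to be insensitive to divergence free drifts \cite{Osada}. Theorem \ref{ode}(ii) is akin to the results on avoidance of unstable equilibria \cite{Pemantle}.

\section{Algorithm}

Let $P\in\R^{M\times M}$ be an irreducible stochastic matrix with stationary distribution $\pi$ and period $p\ge2$. Agent $i$ updates $x^i(n)\in\R^d$ by
\begin{equation}\label{alg}
x^i(n+1)=\sum_{j=1}^M P_{ij}x^j(n)+a(n)\big(h^i(x^i(n))+\M^i(n+1)\big).
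\end{equation}
Let $X(n),\widetilde\M(n)\in\R^{M\times d}$ have rows $x^i(n),\M^i(n)$. We write $|\cdot|$ for the Euclidean norm, $\|X\|:=\max_i|x^i|$, $\bar h:=\sum_i\pi(i)h^i$ and $D:=pd$. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line. Our standing assumptions are as follows.
\begin{itemize}
\item $\M^i(n+1)=\mu^i(x^i(n),\xi(n+1))$, where the $\xi(n)$ are i.i.d.\ and independent of $X(0)$, with $E[\mu^i(x,\xi)]=0$ and $E|\mu^i(0,\xi)|^2<\infty$.
\item For some $L>0$, the map $h^i(\cdot)+\mu^i(\cdot,\xi)$ is $L$-Lipschitz for every $i$ and every value of $\xi$. Hence so is $h^i$.
\item The stepsizes $a(n)>0$ are nonincreasing and tend to $0$.
\end{itemize}
This is narrower than general martingale difference noise, but it covers additive noise, minibatch gradients of uniformly smooth losses, and the noiseless case. We do not assume that the iterates are bounded, and we denote by $\cB$ the event $\{\sup_n\|X(n)\|<\infty\}$.

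The agents split into cyclic classes $V_l$, $l\in\mathbb Z_p$, such that $i\in V_l$ and $P_{ij}>0$ imply $j\in V_{l+1}$. Stationarity of $\pi$ gives
\begin{equation}\label{stat}
\sum_{i\in V_l}\pi(i)P_{ij}=\pi(j)\quad(j\in V_{l+1}),\qquad \pi(V_l)=1/p .
\end{equation}
Write $\R^{M\times d}=\cS\oplus\cT$. The slow space $\cS$ consists of the arrays that are constant on each class, and $\cT$ of those with $\sum_{i\in V_l}\pi(i)x^i=0$ for every $l$. Both are invariant under $P$. Give $\cS\cong\R^D$ the Euclidean norm of the $p$ class values. Then $S:=P|_{\cS}$ is a cyclic shift, hence an isometry. It accounts for all eigenvalues of $P$ of modulus one (Appendix, (a)), so $Q:=P|_{\cT}$ has spectral radius less than $1$. As in \cite{DB}, the solution of $Q^THQ-H=-I$ defines an inner product norm on $\cT$ with $\|Qz\|_H\le\alpha\|z\|_H$ for some $\alpha\in(0,1)$.

Let $Z(n)$, with rows $z^i(n)$, be the $\cT$-component of $X(n)$. We record the $\cS$-component in a frame that moves with the shift, through the \emph{phases}
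\[
y_l(n):=p\sum_{i\in V_{l-n}}\pi(i)x^i(n),\qquad Y(n):=(y_l(n))_{l\in\mathbb Z_p}\in\R^D .
\]
Thus $x^i(n)=y_{l+n}(n)+z^i(n)$ for $i\in V_l$. By \eqref{stat}, phase $l$ is updated at time $n$ by the agents in $V_{l-n-1}$, whose own iterates belong to phase $l-1$. Set
\[
G_n(y)_l:=p\sum_{i\in V_{l-n-1}}\pi(i)h^i(y_{l-1}),\qquad
\eta_l(n+1):=p\sum_{i\in V_{l-n-1}}\pi(i)\M^i(n+1).
\]
Then
\begin{align}
Y(n+1)&=Y(n)+a(n)\big(G_n(Y(n))+e(n)+\eta(n+1)\big),\label{Y}\\
\|Z(n+1)\|_H&\le\alpha\|Z(n)\|_H+Ca(n)\big(1+\|X(n)\|+\|\widetilde\M(n+1)\|\big),\label{Z}
\end{align}
where $e(n)$ is determined by $n$ and $X(n)$, and $|e(n)|\le C\|Z(n)\|_H$. The fields $G_n$ are $p$-periodic in $n$, with average $G(y)_l=\bar h(y_{l-1})$. So the candidate limit is the cyclic ODE
\begin{equation}\label{cyc}
\dot y_l=\bar h(y_{l-1}),\qquad l\in\mathbb Z_p .
\end{equation}
On the diagonal $y_0=\dots=y_{p-1}$ this is the usual averaged ODE. But $G$ has zero divergence, because $G(y)_l$ does not depend on $y_l$. If $p=2$ and $\bar h=-\nabla f$, then \eqref{cyc} is Hamiltonian with energy $f(y_0)-f(y_1)$.

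It is essential here that $h^i$ is evaluated at $x^i(n)$. If it is evaluated at $\sum_jP_{ij}x^j(n)$, as in the diffusion strategies of \cite{Tu}, the same computation gives $p$ uncoupled copies of the averaged ODE.

\section{Preliminaries}

Call a linear map $J$ on $\R^{M\times d}$ \emph{local of size $s$} if it acts on each row separately, by a $d\times d$ matrix of norm at most $s$. Let $J^{11},J^{12},J^{21},J^{22}$ be its blocks with respect to $\cS\oplus\cT$. Put $\epsilon:=(1-\alpha)/8$, and fix $s_*>0$ such that all four blocks of every local map of size $s_*$ have norm at most $\epsilon$. Define
\[
\beta:=\frac{\alpha+2\epsilon}{1-2\epsilon}=\frac{1+3\alpha}{3+\alpha}<1,\qquad K:=\frac{D}{s_*^p(1-\beta)^2}.
\]

\begin{lemma}\label{det}
Let $J_0,\dots,J_{N-1}$ be local of sizes $s_k\in(0,s_*]$, and let $U$ be the $\cS\to\cS$ block of $(P+J_{N-1})\cdots(P+J_0)$. Then $U$ is invertible and
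\[
\big|\log|\det U|\big|\le K\sum_{k=0}^{N-1}s_k^p .
\]
\end{lemma}

\begin{proof}
Complexify both spaces and their inner products, and replace each $J_k$ by $zJ_k$ with $z\in\mathbb C$. A quantity that involves only $J_m,\dots,J_n$ will be considered on the disc
\[
|z|\le r_{m,n}:=s_*\big/\max_{m\le k\le n}s_k .
\]
This disc contains $z=1$, and on it all blocks of $zJ_m,\dots,zJ_n$ have norm at most $\epsilon$.

\emph{Step 1: loss of memory.} For linear $W:\cS\to\cT$ with $\|W\|\le1$, put
\[
A_k(W):=S+zJ_k^{11}+zJ_k^{12}W,\qquad
\Gamma_k(W):=\big(zJ_k^{21}+(Q+zJ_k^{22})W\big)A_k(W)^{-1}.
\]
Thus $P+zJ_k$ maps the graph of $W$ onto the graph of $\Gamma_k(W)$. Since $S$ is an isometry, $\|A_k(W)^{-1}\|\le(1-2\epsilon)^{-1}$, and so $\|\Gamma_k(W)\|\le\beta$. The identity
\[
\Gamma_k(W)-\Gamma_k(W')=\big(Q+zJ_k^{22}-\Gamma_k(W')zJ_k^{12}\big)(W-W')A_k(W)^{-1}
\]
shows that $\Gamma_k$ is $\beta$-Lipschitz on the unit ball. Let $W_{m,m}:=0$ and $W_{m,n+1}:=\Gamma_n(W_{m,n})$. Then
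\begin{equation}\label{memory}
\|W_{m,n}-W_{m+1,n}\|\le\beta^{n-m}\qquad(m<n).
\end{equation}

Let $U_{m,n}(z)$ be the $\cS\to\cS$ block of $(P+zJ_{n-1})\cdots(P+zJ_m)$, with $U_{m,m}=I$. By induction, the $\cS\to\cT$ block is $W_{m,n}U_{m,n}$, and $U_{m,n+1}=A_n(W_{m,n})U_{m,n}$. In particular these maps are invertible. As $\|S^{-1}A_n(W)-I\|\le2\epsilon\le1/4$, the power series of the logarithm defines a holomorphic function
\[
\varphi_{m,n}(z):=\tr\log\big(S^{-1}A_n(W_{m,n})\big),\qquad |z|\le r_{m,n},
\]
which satisfies
\begin{equation}\label{ratio}
\varphi_{m,n}(0)=0,\qquad e^{\varphi_{m,n}}=\frac{\det U_{m,n+1}}{\det S\,\det U_{m,n}} .
\end{equation}
Put $\psi_{n,n}:=\varphi_{n,n}$, and $\psi_{m,n}:=\varphi_{m,n}-\varphi_{m+1,n}$ for $m<n$. The function $\tr\log(I+\cdot)$ is $\frac43D$-Lipschitz on the ball of radius $1/4$. Hence \eqref{memory}, or $W_{n,n}=0$ when $m=n$, gives
\begin{equation}\label{crude}
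|\psi_{m,n}(z)|\le\tfrac43D\epsilon\beta^{n-m}\le D\beta^{n-m},\qquad|z|\le r_{m,n}.
\end{equation}

\emph{Step 2: symmetry.} Let $\omega$ be a primitive $p$th root of unity, and let $\Omega$ multiply the rows in $V_l$ by $\omega^l$. Then $\Omega$ preserves $\cS$ and $\cT$, commutes with local maps, and satisfies $\Omega^{-1}P\Omega=\omega P$. Therefore
\[
\Omega^{-1}(P+\omega zJ_k)\Omega=\omega(P+zJ_k),\qquad
\Omega^{-1}U_{m,n}(\omega z)\Omega=\omega^{n-m}U_{m,n}(z).
\]
Since $\omega^D=1$, we get $\det U_{m,n}(\omega z)=\det U_{m,n}(z)$. By \eqref{ratio} and continuity, $\varphi_{m,n}(\omega z)=\varphi_{m,n}(z)$. So the Taylor series of $\psi_{m,n}$ contains only positive powers of $z^p$. The maximum principle for $\psi_{m,n}(z)/z^p$ now improves \eqref{crude} to
\[
|\psi_{m,n}(1)|\le D\beta^{n-m}r_{m,n}^{-p}\le Ds_*^{-p}\beta^{n-m}\sum_{k=m}^ns_k^p .
\]

\emph{Step 3: summation.} By \eqref{ratio} and $|\det S|=1$,
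\[
\log|\det U|=\operatorname{Re}\sum_{n<N}\varphi_{0,n}(1)=\operatorname{Re}\sum_{0\le m\le n<N}\psi_{m,n}(1).
\]
For each $k$, the sum of $\beta^{n-m}$ over $m\le k\le n$ is at most $(1-\beta)^{-2}$. The claim follows.
\end{proof}

From now on, $n_0$ is an index with $a(n_0)\le\min\{1,s_*/L\}$.

\begin{lemma}\label{volume}
Let $n\ge m\ge n_0$. In \eqref{alg}, replace $h^i(x^i(k))+\M^i(k+1)$ by $g_k^i(x^i(k))$, where the $g_k^i$ are arbitrary deterministic $L$-Lipschitz maps. Fix $Z(m)$, and let $\Psi$ be the map $Y(m)\mapsto Y(n)$. Then for every Borel set $B\subset\R^D$,
\[
\vol(\Psi^{-1}B)\le\exp\Big(KL^p\sum_{k=m}^{n-1}a(k)^p\Big)\vol(B).
\]
\end{lemma}

\begin{proof}
Suppose first that the $g^i_k$ are $C^1$. Up to permutations of coordinates, the derivative of $\Psi$ at any point is a matrix $U$ as in Lemma \ref{det}, with $s_k=La(k)$. The difference of two trajectories obeys a linear recursion of the same form, in which the derivatives of the $g_k^i$ are averaged over line segments. Hence $\Psi(y)-\Psi(y')$ is the image of $y-y'$ under an invertible matrix, and $\Psi$ is injective. The bound follows from Lemma \ref{det} and the change of variables formula.

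In general, mollify the $g_k^i$. This preserves the Lipschitz bound and gives maps $\Psi_j\to\Psi$ pointwise. For open $B$ we have $1_B\circ\Psi\le\liminf_j1_B\circ\Psi_j$, so Fatou's lemma gives the bound. Outer regularity extends it to Borel sets.
\end{proof}

The next lemma compares the phases with \eqref{cyc}. Put $w_k:=1+\|\widetilde\M(k+1)\|$.

\begin{lemma}\label{average}
Let $\phi:\R^D\to\R$ have a Lipschitz gradient, and let $R>0$. There is a constant $C$ such that, whenever $\|X(k)\|\le R$ for $m\le k<n$,
\[
\Big|\phi(Y(n))-\phi(Y(m))-\sum_{k=m}^{n-1}a(k)\big\langle\nabla\phi(Y(k)),G(Y(k))+\eta(k+1)\big\rangle\Big|
\le C\Big(a(m)+\sum_{k=m}^{n-1}a(k)^2w_k^2\Big).
\]
\end{lemma}

\begin{proof}
Expand $\phi(Y(k+1))-\phi(Y(k))$ to first order using \eqref{Y}. There are three errors. First, $|Y(k+1)-Y(k)|\le Ca(k)w_k$, so the Taylor remainders sum to at most $C\sum a(k)^2w_k^2$. Second, iterating \eqref{Z} and using the monotonicity of $a(\cdot)$,
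\[
\sum_{k=m}^{n-1}a(k)|e(k)|\le C\sum_{k=m}^{n-1}a(k)\|Z(k)\|_H\le C\Big(a(m)+\sum_{k=m}^{n-1}a(k)^2w_k\Big).
\]
Third, we must replace $G_k$ by $G$. The functions $\Theta_k:=\sum_{j=0}^{k-1}\langle\nabla\phi,G_j-G\rangle$ are $p$-periodic in $k$, hence uniformly bounded and Lipschitz on bounded sets. The error is $\sum_ka(k)(\Theta_{k+1}-\Theta_k)(Y(k))$, which equals
\[
a(n-1)\Theta_n(Y(n-1))-a(m)\Theta_m(Y(m))+\sum_{k=m+1}^{n-1}\big[a(k-1)\Theta_k(Y(k-1))-a(k)\Theta_k(Y(k))\big].
\]
Each bracket has absolute value at most $C(a(k-1)-a(k))+Ca(k-1)^2w_{k-1}$. Summing completes the proof.
\end{proof}

Some nondegeneracy is necessary for our results, since identical noiseless agents that start in exact consensus remain so. We use the following condition.

\medskip
\noindent\textbf{(N)} The law of $X(n_0)$ has a density.
\medskip

This holds for any $n_0\ge1$ and \emph{any} initial condition if the conditional law of the noise has a density. It also holds for any noise, with $n_0=0$, if $X(0)$ has a density and $a(0)$ is small enough. We can now state the main result.

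\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] Suppose $Y(n_0)$ has a conditional density given $Z(n_0)$ that is bounded by $\varrho$. Then for all $n\ge n_0$ and all Borel $B\subset\R^D$,
\[
\PP(Y(n)\in B)\le\varrho\exp\Big(KL^p\sum_{k=n_0}^{n-1}a(k)^p\Big)\vol(B).
\]
In particular, if $\sum_na(n)^p<\infty$, then uniformly in $n\ge n_0$, $x^*\in\R^d$ and $r,\delta>0$,
\begin{equation}\label{tradeoff}
\PP\Big(\Big|\sum_i\pi(i)x^i(n)-x^*\Big|\le r,\ \max_{i,j}|x^i(n)-x^j(n)|\le\delta\Big)\le C\,(r\delta^{p-1})^d .
\end{equation}
\item[(ii)] Suppose (N) holds and $\sum_na(n)^p<\infty$. Then for every closed Lebesgue null set $N\subset\R^D$, the probability that $Y(n)$ is bounded with all its limit points in $N$ is zero. In particular,
\[
\PP\Big(\cB\cap\big\{\max_{i,j}|x^i(n)-x^j(n)|\to0\big\}\Big)=0 .
\]
\item[(iii)] The summability condition is sharp for every $P$. For $d=2$ there are linear drifts $h^i$ such that, without noise, $X(n)\to0$ from every initial condition whenever $\sum_na(n)^p=\infty$.
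\end{enumerate}
\end{theorem}

By \eqref{tradeoff}, accuracy can be gained only at the expense of agreement. The convergence in (iii) does not survive additive noise, as the next result shows. Here $\KL$ denotes relative entropy.

\begin{theorem}\label{noise}
Suppose the $\M^i(n)$ are i.i.d.\ over $i$ and $n$, with a bounded density $q$ such that $\KL(q(\cdot-u)\,\|\,q)\le C|u|^2$ for all $u\in\R^d$. Then for every $R>0$ there is $c_R>0$ such that for all $n\ge m\ge n_0$,
\[
\PP\Big(\max_{m\le k\le n}\|X(k)\|\le R\ \Big|\ X(m)\Big)\le2\exp\Big(-c_R\sum_{k=m}^{n-1}a(k)^2\Big).
\]
In particular, $\PP(\cB)=0$ if $\sum_na(n)^2=\infty$.
\end{theorem}

Nondegenerate Gaussian noise qualifies, as does noise with independent Laplace coordinates. For such noise, Theorems \ref{main} and \ref{noise} together exclude bounded consensus for all drifts, stepsizes and initial conditions allowed by our standing assumptions. The last result describes the behavior under the usual stepsize conditions.

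\begin{theorem}\label{ode}
Suppose $\sum_na(n)=\infty$ and $b(m):=\sum_{k\ge m}a(k)^2<\infty$.
\begin{enumerate}
\item[(i)] Almost surely on $\cB$, $Z(n)\to0$, $Y(n)$ tracks \eqref{cyc} in the sense of the Appendix, and the set of limit points of $Y(n)$ is invariant under \eqref{cyc}.
\item[(ii)] Assume (N). Let $\bar h$ vanish at $x^*$ and be $C^1$ near it, and let its Jacobian at $x^*$ have an eigenvalue off the imaginary axis. Then for some $\delta>0$, almost surely $\max_i|x^i(n)-x^*|>\delta$ infinitely often. If $\bar h$ is also affine, then $\PP(\cB)=0$.
\item[(iii)] Assume (N), $p=2$ and $\bar h=-\nabla f$, where $f$ is convex and its set of minimizers is nonempty with empty interior. Then $\PP(\cB)=0$.
\item[(iv)] Let $p=2$ and $\bar h=-\nabla f$. Then $f(y_0(n))-f(y_1(n))$ converges almost surely on $\cB$. Suppose further that the $\mu^i(0,\cdot)$ are bounded, and that $f$ has a strict local minimum $x_-$ and a strict local maximum $x_+$. Then for each small $r>0$ there are $\delta,c>0$ such that the following holds for all large $m$. If at time $m$ one class is within $\delta$ of $x_-$ and the other is within $\delta$ of $x_+$, then with conditional probability at least $1-e^{-c/b(m)}$, every agent alternates forever between the balls of radius $r$ around $x_-$ and $x_+$.
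\end{enumerate}
\end{theorem}

By (ii), the trapping probability of a small neighborhood of a linearly stable equilibrium is zero, so the bound of \cite{DB} does need aperiodicity. Part (iv) recovers an exponential bound of the same type for the oscillation between a minimum and a maximum. The proofs are in the next section.

\section{Proof of the Main results}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Condition on $Z(n_0)$ and on $\{\xi(k):k>n_0\}$, the latter being independent of $X(n_0)$. Then $Y(n)=\Psi_n(Y(n_0))$, where $\Psi_n$ is as in Lemma \ref{volume} with $g_k^i=h^i+\mu^i(\cdot,\xi(k+1))$. This gives the first bound.

On the event in \eqref{tradeoff}, the mean $\bar y$ of the phases is within $r$ of $x^*$, because it equals $\sum_i\pi(i)x^i(n)$. Also $|y_l-y_0|\le\delta$ for all $l$, because the phases are convex combinations of the iterates. The map $y\mapsto(\bar y,y_1-y_0,\dots,y_{p-1}-y_0)$ is a linear isomorphism, so these conditions define a set of volume $C(r\delta^{p-1})^d$.

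(ii) By intersecting $N$ with closed balls, we may take it to be compact. Its $\delta$-neighborhood $N^\delta$ then has volume tending to $0$ with $\delta$. Fix the values of $Z(n_0)$ and $\{\xi(k):k>n_0\}$. For every $\delta>0$, the set of $y$ with $\operatorname{dist}(\Psi_n(y),N)\to0$ is contained in $\liminf_n\Psi_n^{-1}(N^\delta)$. By Fatou's lemma and Lemma \ref{volume}, its volume is at most $C\vol(N^\delta)$, so it is null. Fubini's theorem and (N) give the first claim. For the second, take $N$ to be the diagonal, which is null because $p\ge2$.

(iii) Identify $\R^2$ with $\mathbb C$ and choose $\nu$ with $\nu^p=-1$. With $\omega,\Omega$ as in Lemma \ref{det}, put $h^i(x):=\nu\omega^lx$ for $i\in V_l$. The iteration on $\mathbb C^M$ is
\[
X(n+1)=(P+a(n)\nu\Omega)X(n),
\]
and it preserves both $\cS$ and $\cT$. On $\cT$ the step has norm at most $(1+\alpha)/2$ for large $n$, so $Z(n)\to0$.

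On $\cS\cong\mathbb C^p$ the step is $T(a(n))$, where $(T(a)u)_l=u_{l+1}+a\nu\omega^lu_l$. The characteristic polynomial of $T(a)$ is
\[
\prod_{l\in\mathbb Z_p}(\lambda-a\nu\omega^l)-1=\lambda^p-(1-a^p).
\]
For $0\le a\le1/2$ its roots are simple, with modulus $(1-a^p)^{1/p}$. Hence $T(a)=V(a)\Lambda(a)V(a)^{-1}$, with $\Lambda(a)$ diagonal and $V,V^{-1}$ Lipschitz on $[0,1/2]$. In particular,
\[
\|V(a(k+1))^{-1}V(a(k))\|\le1+C(a(k)-a(k+1))
\]
for large $k$, and the product of these factors is bounded. So if $a(m)\le1/2$,
\[
\|T(a(n-1))\cdots T(a(m))\|\le C\prod_{k=m}^{n-1}(1-a(k)^p)^{1/p}.
\]
This tends to $0$ when $\sum_ka(k)^p=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{noise}]
We shall find $\tau>0$ and $\theta\in(0,1/2]$ with the following property: whenever $m\ge n_0$ and
\begin{equation}\label{window}
\tau\le\sum_{k=m}^{n-1}a(k)^2\le\tau+1,
\end{equation}
the iterates started from any $X(m)$ in $\{\|X\|\le R\}$ leave this ball by time $n$ with probability at least $\theta$. This suffices. Indeed, a time interval on which $\sum a(k)^2=s$ contains $\lfloor s/(\tau+1)\rfloor$ consecutive windows satisfying \eqref{window}, so the Markov property gives the bound $2(1-\theta)^{s/(\tau+1)}$.

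\emph{Step 1: a chain that spreads.} Let $\kappa:=e^{KL^p}$ and
\[
T_k(y):=(1+\kappa a(k)^2)\big(y+a(k)G_k(y)\big).
\]
For $a\le1$ we have $e^{KL^pa^p}\le1+\kappa a^2$. So Lemma \ref{volume}, applied to one step with $Z(k)=0$, gives $\vol(T_k^{-1}B)\le\vol(B)$. Thus $\|g\circ T_k\|_2\le\|g\|_2$ for all $g\in L^2(\R^D)$. By duality, pushing a density forward by $T_k$ does not increase its $L^2$ norm.

Let $\hat\M$ be a copy of the noise, and let $\hat\eta$ be built from it as $\eta$ is from $\M$. Define
\[
\hat Y(m)=Y(m),\qquad \hat Y(k+1)=T_k(\hat Y(k))+a(k)\hat\eta(k+1).
\]
Each $\hat\eta(k+1)$ has one of $p$ fixed laws, all with bounded density and finite nonsingular covariance. By Taylor expansion at the origin and the Riemann--Lebesgue lemma, their characteristic functions satisfy $|\chi(t)|^2\le1-c_0\min\{|t|^2,1\}$ for some $c_0\in(0,1)$.

For $k>m$, let $v_k$ be the squared $L^2$ norm of the density of $\hat Y(k)$. Convolution does not increase this norm either, so
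\begin{equation}\label{vk}
v_k\le v_{m+1}\le Ca(m)^{-D}\le Ca(k)^{-D}.
\end{equation}
Write $v_{k+1}$ using Plancherel's identity, and split the integral at a frequency $\lambda\le1/a(k)$. The characteristic function of $T_k(\hat Y(k))$ is bounded by $1$, so the frequencies below $\lambda$ contribute at most $C_0\lambda^D$ to the squared $L^2$ norm of its density. Hence
\[
v_{k+1}\le\big(1-c_0a(k)^2\lambda^2\big)v_k+c_0a(k)^2\lambda^2\,C_0\lambda^D .
\]
Take $\lambda=c_1v_k^{1/D}$. By \eqref{vk}, a small enough constant $c_1$ ensures both $\lambda\le1/a(k)$ and $C_0\lambda^D\le v_k/2$. We obtain $v_{k+1}\le v_k(1-ca(k)^2v_k^{2/D})$, and therefore
\[
v_{k+1}^{-2/D}\ge v_k^{-2/D}+ca(k)^2 .
\]
Since also $v_{m+1}^{-2/D}\ge ca(m)^2$, it follows that $v_n\le C\tau^{-D/2}$. Let $B_R:=\{y:\max_l|y_l|\le R\}$. By the Cauchy--Schwarz inequality, we can fix $\tau$, independently of $m$ and $X(m)$, so that
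\begin{equation}\label{half}
\PP(\hat Y(n)\in B_R)\le(v_n\vol(B_R))^{1/2}\le1/2 .
\end{equation}

\emph{Step 2: change of measure.} We now shift the noise so that the phases follow this chain. Run \eqref{alg} from $X(m)$, giving agent $i\in V_l$ the noise $\hat\M^i(k+1)+u_{l+k+1}(k)$ at step $k$. Here, with $\sigma$ the first time at which $\|X(k)\|>R$,
\[
u(k):=1_{\{k<\sigma\}}\Big[\kappa a(k)\big(Y(k)+a(k)G_k(Y(k))\big)-e(k)\Big].
\]
Let $\QQ$ be the law of the shifted noise over the window. The noise term in \eqref{Y} is now $\hat\eta(k+1)+u(k)$, so $Y(k)=\hat Y(k)$ for $k\le\sigma$. If $\sigma>n$, then $Y(n)\in B_R$. Thus $\QQ(\sigma\le n)\ge1/2$ by \eqref{half}.

The shift is constant on each class, so it has no $\cT$-component. Therefore, for $k<\sigma$,
\[
\|Z(k+1)\|_H\le\alpha\|Z(k)\|_H+Ca(k)\big(1+\max_i|\hat\M^i(k+1)|\big).
\]
Young's convolution inequality and \eqref{window} give $E_\QQ\sum_{m\le k<n\wedge\sigma}\|Z(k)\|_H^2\le C(1+\tau)$. Moreover $|u(k)|\le C(a(k)+\|Z(k)\|_H)$. The chain rule for relative entropy and the hypothesis on $q$ now yield
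\[
\KL(\QQ\,\|\,\PP)\le C\,E_\QQ\sum_{k=m}^{n-1}|u(k)|^2\le C(1+\tau).
\]
By part (c) of the Appendix, $\PP(\sigma\le n)\ge\frac14e^{-2C(1+\tau)}=:\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ode}]
(i) On $\{\sup_n\|X(n)\|\le R\}$ we have $w_k\le1+2LR+\max_i|\mu^i(0,\xi(k+1))|$, so $\sum_ka(k)^2w_k^2<\infty$ almost surely. Then $a(k)w_k\to0$, and \eqref{Z} gives $Z(n)\to0$. For $\phi$ as in Lemma \ref{average}, the martingale $\sum_ka(k)\langle\nabla\phi(Y(k)),\eta(k+1)\rangle$, stopped when $\|X(k)\|$ first exceeds $R$, is bounded in $L^2$ and so converges. As $R$ is arbitrary, Lemma \ref{average} and the Cauchy criterion show that
\begin{equation}\label{conv}
\phi(Y(n))-\sum_{k<n}a(k)\langle\nabla\phi,G\rangle(Y(k))\quad\text{converges almost surely on }\cB .
\end{equation}
Taking for $\phi$ the coordinate functions verifies the hypothesis of part (b) of the Appendix, which proves (i).

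(ii) Let $A$ be the Jacobian of $G$ at $(x^*,\dots,x^*)$, and let $\lambda$ be the given eigenvalue. The numbers $\omega^l\lambda$, $l\in\mathbb Z_p$, are eigenvalues of $A$. Their real parts sum to zero and are not all zero, so one is positive. Choose $\gamma>0$ smaller than all the positive real parts in the spectrum of $A$. Take the difference of quadratic Lyapunov functions on the unstable and stable subspaces of $A-\gamma I$. This gives a quadratic form $F$, positive at some vector $v_0$, such that
\[
\langle\nabla F(v),Av\rangle\ge2\gamma F(v)+c|v|^2 .
\]

Let $N$ be the closed set of points whose forward orbits under \eqref{cyc} stay in $\{y:\max_l|y_l-x^*|\le\delta\}$. The difference of two such orbits solves $\dot v=(A+\Delta(t))v$, where $\sup_t\|\Delta(t)\|$ is uniformly small for small $\delta$. For such $\delta$ we get $\frac{d}{dt}F(v)\ge2\gamma F(v)$. Since $v$ is bounded, this forces $F(v(0))\le0$. Thus $N$ meets each line parallel to $v_0$ in at most one point, and it is null by Fubini's theorem.

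If all agents eventually stay within $\delta$ of $x^*$, then by (i) the limit points of $Y(n)$ almost surely lie in $N$. By Theorem \ref{main}(ii), this has probability zero. If $\bar h$ is affine, then $\Delta=0$ and every $\delta$ works, so $\PP(\cB)=0$.

(iii) Let $x^*$ minimize $f$, and put $\phi(y):=\langle y_0-x^*,y_1-x^*\rangle$. By convexity,
\[
\langle\nabla\phi,G\rangle(y)=-\sum_{l=0,1}\langle\nabla f(y_l),y_l-x^*\rangle\le-\sum_{l=0,1}\big(f(y_l)-f(x^*)\big)\le0 .
\]
By \eqref{conv}, almost surely on $\cB$ the bounded sequence $\phi(Y(n))$ is the sum of a convergent sequence and a nonincreasing one, so it converges. Hence $\phi$ is constant on the limit set. That set is invariant, so $\langle\nabla\phi,G\rangle$ vanishes on it, and it lies in $(\arg\min f)^2$. A convex set with empty interior is null, so Theorem \ref{main}(ii) gives $\PP(\cB)=0$.

(iv) The energy $\mathcal E(y):=f(y_0)-f(y_1)$ satisfies $\langle\nabla\mathcal E,G\rangle=0$, so the first claim is \eqref{conv}.

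For the second, we may assume by symmetry that $Y(m)$ is near $y^*:=(x_-,x_+)$, which is a strict local minimum of $\mathcal E$. For small $r$ there is $\gamma>0$ such that $\mathcal E\ge\mathcal E(y^*)+3\gamma$ on the shell $r/4\le|y-y^*|\le r/2$. Take $\delta$ so small that $|Y(m)-y^*|<r/4$ and $\mathcal E(Y(m))\le\mathcal E(y^*)+\gamma$. Let $\sigma$ be the first $n\ge m$ with $|Y(n)-y^*|\ge r/4$.

As long as $n<\sigma$ and $\|Z(k)\|\le r/2$ for $m\le k\le n$, the quantities $\|X(k)\|$ and $w_k$ are bounded by a constant. Then \eqref{Z} and \eqref{Y} give
\[
\|Z(n+1)\|\le C(\delta+a(m)),\qquad |Y(n+1)-Y(n)|\le Ca(m).
\]
For small $\delta$ and large $m$, induction shows that $\|Z(n)\|\le r/2$ for $m\le n\le\sigma$, and that $Y(\sigma)$ lies in the shell if $\sigma<\infty$. For large $m$, the error $C(a(m)+b(m))$ in Lemma \ref{average} is at most $\gamma$. Therefore $\sigma<\infty$ implies
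\[
\sum_{k=m}^{\sigma-1}a(k)\langle\nabla\mathcal E(Y(k)),\eta(k+1)\rangle\ge\gamma .
\]
The increments of this stopped martingale are bounded by $Ca(k)$. By part (d) of the Appendix, $\sigma<\infty$ has conditional probability at most $e^{-c/b(m)}$. On $\{\sigma=\infty\}$, the alternation follows from $x^i(n)=y_{l+n}(n)+z^i(n)$ for $i\in V_l$.
\end{proof}

\section{Future directions}

Our volume argument treats the noise as a random Lipschitz function of an agent's own iterate. A general martingale difference sequence may depend on the past in a much rougher way, and we do not know whether Theorem \ref{main}(ii) holds for it under a lower bound on the conditional covariance alone. It would also be useful to extend Theorem \ref{noise} to bounded noise, for which our change of measure has infinite entropy.

A second question is how much self-weight restores trapping. Replace $P$ at step $n$ by $(1-\epsilon_n)P+\epsilon_nI$, with $\epsilon_n$ small. The linearized step is then $(1-\epsilon_n)(P+J_n)$, with $J_n$ local of size $s_n=(\epsilon_n+La(n))/(1-\epsilon_n)$. If $s_n\le s_*$ for $n\ge n_0$, the proof of Lemma \ref{volume} applies and gives the factor $\prod_n(1-\epsilon_n)^{-D}e^{Ks_n^p}$. Thus summable self-weights never suffice. We have not determined what suffices for a degenerate attractor.

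Finally, for $p\ge3$ the dynamics of \eqref{cyc} can be intricate. With $p=3$ and $f(x)=\cos x$ it is Thomas's system of `labyrinth chaos' \cite{Thomas}. We leave open whether Theorem \ref{ode}(iii) extends to all periods.

\bigskip
\noindent\textbf{APPENDIX}
\medskip

We have used the following standard results.

\medskip
\noindent(a) \emph{Perron--Frobenius} \cite[Ch.~8]{HJ}. The eigenvalues of modulus one of an irreducible stochastic matrix of period $p$ are the $p$th roots of unity, and each is algebraically simple. All other eigenvalues have modulus less than one.

\medskip
\noindent(b) \emph{The ODE method} \cite[Prop.~4.1 and Thm.~5.7]{Benaim}. Let $G$ be Lipschitz with flow $\Phi$, and let $a(n)\to0$ with $\sum_na(n)=\infty$. Let $y(n)$ be a bounded sequence such that $\sum_n[y(n+1)-y(n)-a(n)G(y(n))]$ converges. Let $\tilde y(\cdot)$ be the piecewise linear path that takes the value $y(n)$ at time $\sum_{k<n}a(k)$. Then $y(n)$ \emph{tracks} the ODE $\dot y=G(y)$, meaning that for every $T>0$,
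\[
\lim_{t\to\infty}\ \sup_{0\le s\le T}|\tilde y(t+s)-\Phi_s(\tilde y(t))|=0 .
\]
Moreover, the set of limit points of $y(n)$ is compact and invariant under $\Phi$.

\medskip
\noindent(c) \emph{Relative entropy} \cite{CT}. Let $\zeta_1,\dots,\zeta_n$ be independent with law $\lambda$ under $\PP$, and let $\zeta_k$ have conditional law $\lambda_k$ given its predecessors under $\QQ$. Then $\KL(\QQ\,\|\,\PP)=\sum_kE_\QQ\KL(\lambda_k\,\|\,\lambda)$. For every event $A$, the data processing inequality gives
\[
\QQ(A)\log\frac1{\PP(A)}\le\KL(\QQ\,\|\,\PP)+\log2 .
\]

\medskip
\noindent(d) \emph{The maximal Azuma--Hoeffding inequality} \cite{Hoeffding}. If $(S_n)$ is a martingale with $S_0=0$ and $|S_{k+1}-S_k|\le c_k$ for constants $c_k$, then for $\gamma>0$,
\[
\PP\Big(\sup_nS_n\ge\gamma\Big)\le\exp\Big(-\frac{\gamma^2}{2\sum_kc_k^2}\Big).
\]

\begin{thebibliography}{99}

\bibitem{Benaim} M. Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math.\ 1709, Springer, 1999, pp.~1--68.

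\bibitem{CP} Y. K. Cheung and G. Piliouras, ``Vortices instead of equilibria in minmax optimization: chaos and butterfly effects of online learning in zero-sum games,'' in \emph{Proc.\ Conference on Learning Theory}, 2019.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{DB} H. Dolhare and V. Borkar, ``A concentration bound for distributed stochastic approximation,'' arXiv:2210.04253, 2022.

\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{LM} E. G. Larsson and N. Michelusi, ``Unified analysis of decentralized gradient descent: a contraction mapping framework,'' arXiv:2503.14353, 2025.

\bibitem{Mathkar} A. S. Mathkar and V. S. Borkar, ``Nonlinear gossip,'' \emph{SIAM J. Control Optim.}, vol.~54, pp.~1535--1557, 2016.

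\bibitem{Nash} J. Nash, ``Continuity of solutions of parabolic and elliptic equations,'' \emph{Amer. J. Math.}, vol.~80, pp.~931--954, 1958.

\bibitem{Osada} H. Osada, ``Diffusion processes with generators of generalized divergence form,'' \emph{J. Math. Kyoto Univ.}, vol.~27, pp.~597--619, 1987.

\bibitem{Pemantle} R. Pemantle, ``Nonconvergence to unstable points in urn models and stochastic approximations,'' \emph{Ann. Probab.}, vol.~18, pp.~698--712, 1990.

\bibitem{Ruelle} D. Ruelle, ``Analyticity properties of the characteristic exponents of random matrix products,'' \emph{Adv. Math.}, vol.~32, pp.~68--80, 1979.

\bibitem{SS} J. M. Sanz-Serna, ``Studies in numerical nonlinear instability I. Why do leapfrog schemes go unstable?'' \emph{SIAM J. Sci. Statist. Comput.}, vol.~6, pp.~923--938, 1985.

\bibitem{SSV} J. M. Sanz-Serna and F. Vadillo, ``Studies in numerical nonlinear instability III. Augmented Hamiltonian systems,'' \emph{SIAM J. Appl. Math.}, vol.~47, pp.~92--108, 1987.

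\bibitem{Thomas} R. Thomas, ``Deterministic chaos seen in terms of feedback circuits: analysis, synthesis, `labyrinth chaos','' \emph{Int. J. Bifurcation and Chaos}, vol.~9, pp.~1889--1905, 1999.

\bibitem{TBA} J. N. Tsitsiklis, D. P. Bertsekas and M. Athans, ``Distributed asynchronous deterministic and stochastic gradient optimization algorithms,'' \emph{IEEE Trans. Automat. Control}, vol.~31, pp.~803--812, 1986.

\bibitem{Tu} S.-Y. Tu and A. H. Sayed, ``Diffusion strategies outperform consensus strategies for distributed estimation over adaptive networks,'' \emph{IEEE Trans. Signal Process.}, vol.~60, pp.~6217--6234, 2012.

\bibitem{Yuan} K. Yuan, Q. Ling and W. Yin, ``On the convergence of decentralized gradient descent,'' \emph{SIAM J. Optim.}, vol.~26, pp.~1835--1854, 2016.

\end{thebibliography}

\end{document}
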